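\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\val}{\mathcal{V}}
\newcommand{\vad}{\mathcal{V}^{\mathsf{ad}}}
\newcommand{\Rseq}{\mathfrak{R}^{\mathsf{seq}}}
\newcommand{\Reg}{\mathrm{Reg}^{\mathsf{pol}}_T}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Online learning with dynamics:\\ Minimax rates without stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider policy regret in online learning with dynamics, for arbitrary policy classes and non-convex losses. Bhatia and Sridharan bounded the minimax rate by a sequential Rademacher complexity plus the dynamic stability of a regularized empirical risk minimizer. The stability term must be analyzed anew for each problem, and can be linear in the horizon $T$ with only two policies.

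We replace this term by a universal constant times $\int_0^1\min\{T,\sqrt{cT\,\fat_\delta/\delta}\}\,d\delta$. Here $c$ bounds the excess loss caused by one change of policy, and $\fat_\delta$ is the sequential fat-shattering dimension of the counterfactual losses. The bound holds against oblivious adversaries, and against adaptive ones if the learner may deploy stochastic policies. For every class, a lower bound with the same dimensions matches it up to one logarithmic factor, and often up to a constant.

For $1\le c\le T$, the worst-case rate is $\Theta(\min\{T,\sqrt{cdT}\})$ at Littlestone dimension $d$. When $\fat_\delta\asymp\delta^{-p}$, it is $\Theta(\sqrt{cT})$ for $p<1$ and $\Theta(c^{1/(p+1)}T^{p/(p+1)})$ for $p>1$. Dynamics therefore move the boundary of the $\sqrt T$ regime from $p=2$ to $p=1$.
\end{abstract}

\section{Introduction}

A learner that controls a system changes the state in which its later decisions are evaluated. Its natural benchmark is the loss that a fixed policy would have incurred along that policy's own trajectory, and the gap to this benchmark is the \emph{policy regret}. Without a state, minimax regret is well understood in terms of sequential complexities of the comparator class~\cite{RST,ABD,BDR}. One would like an equally intrinsic description when there is a state.

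Bhatia and Sridharan~\cite{BS} posed this question in the following general form. On round $t$ the learner chooses $\pi_t\in\Pi$ and the adversary chooses $(z_t,\zeta_t)$. The learner pays $\ell(\pi_t,x_t,z_t)$, and the next state depends on $x_t$, $\pi_t$ and $\zeta_t$. Their main theorem bounds the minimax policy regret by
\begin{equation}\label{eq:BS}
\sum_{t=1}^T\beta_{\mathsf{RERM},t}+2\Rseq_T+2\lambda\sup_{\pi\in\Pi}\Omega(\pi).
\end{equation}
The middle term is the sequential Rademacher complexity of the counterfactual losses. The other two concern a particular strategy, the empirical risk minimizer with regularizer $\lambda\Omega$: the number $\beta_{\mathsf{RERM},t}$ is the gap between its actual and counterfactual losses. To use~\eqref{eq:BS}, one has to find a regularizer that makes this gap small. The general alternative in~\cite{BS} is mini-batching, which gives $T^{2/3}$ when the stateless rate is $\sqrt T$.

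\paragraph{Our contributions.}
We assume only that the counterfactual losses are bounded and that a change of policy causes a total excess loss of at most $c$.
\begin{enumerate}
\item We replace the stability and regularization terms of~\eqref{eq:BS} by an integral of the sequential fat-shattering dimension, with no logarithmic factors (Theorem~\ref{thm:main}). For $c\ge1$ the Rademacher term can be dropped as well, and an explicit, though inefficient, learner attains the bound.
\item For every class, we give an instance with the same dimensions on which the bound is tight up to one logarithm (Theorem~\ref{thm:lower}). It is tight up to constants for Littlestone classes and for all polynomial growth exponents $p\neq1$.
\item We show that the order of the sequential Rademacher complexity does not determine the rate. Classes with $\Rseq_T\asymp\sqrt T$ exhibit every exponent in $[1/2,2/3)$; see Table~\ref{tab}.
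\item We obtain $O(\sqrt T)$ policy regret for Markov decision processes with adversarial transitions and infinite policy classes, and for non-linear control with sufficiently smooth nonparametric policies.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Class & No dynamics & Mini-batching~\cite{BS} & This paper (tight)\\
\midrule
Littlestone dimension $d\le T$ & $\sqrt{dT}$ & $d^{1/3}T^{2/3}$ & $\sqrt{dT}$\\
$\fat_\delta\asymp\delta^{-p}$, $p<1$ & $\sqrt T$ & $T^{2/3}$ & $\sqrt T$\\
$\fat_\delta\asymp\delta^{-p}$, $1<p<2$ & $\sqrt T$ & $T^{2/3}$ & $T^{p/(p+1)}$\\
$\fat_\delta\asymp\delta^{-p}$, $p>2$ & $T^{1-1/p}$ & $T^{p/(p+1)}$ & $T^{p/(p+1)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case rates against an oblivious adversary, with $c=1$ in the last two columns.}\label{tab}
\end{table}

\section{Related work}

\paragraph{Switching costs and online control.}
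For $N$ experts and an oblivious adversary, a constant switching cost leaves the rate $\sqrt{T\log N}$ unchanged~\cite{KV,GVW,AT}. Reducing a stateful problem to this one is an established technique~\cite{ABS,ELNS,NII}, and our assumption is a variant of the chasability condition of Emek et al.~\cite{ELNS}. Xu~\cite{Xu}, whose term \emph{recovery cost} we borrow, proves a minimax equivalence between linear control with convex costs and a switching problem with norm-valued costs. That paper gives sharp rates for finite classes and for balls of disturbance responses, as well as PAC-Bayesian bounds, and observes that~\eqref{eq:BS} can be linear with two policies. Our contribution is to solve the problem with a uniform switching cost for general classes, which need not have a finite cover in the supremum norm.

\paragraph{Sequential complexities.}
The sequential Rademacher complexity and fat-shattering dimension are due to Rakhlin et al.~\cite{RST}, building on~\cite{Lit,BPS}. Alon et al.~\cite{ABD} introduced fractional covers to prove the stateless rate $\Theta(\sqrt{dT})$. Block et al.~\cite{BDR} extended them to real-valued classes. The random updates and the multi-scale entropy bound in our Lemma~\ref{lem:cover} come from these two papers. What we add is that the elements of the cover can be played by mixtures of actual policies that rarely change.

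\paragraph{Proper and stable learners.}
For that purpose we use a dichotomy of Hanneke et al.~\cite{HLM}: either a mixture of hypotheses imitates the optimal improper predictor, or the minimax theorem supplies examples that shrink the version space. Daskalakis and Golowich~\cite{DG} extended it to real values and proved a minimax theorem for learnable games. They also built proper learners that move slowly in total variation, with realizable and path-length guarantees that carry polylogarithmic factors. Theirs is the closest earlier work on general classes. To our knowledge, the trade-off between movement and regret on arbitrary sequences had not been determined.

\paragraph{Algorithmic chaining.}
Hierarchies of exponential weights appear in~\cite{CGGG}, and the nested softmax that we use appears in~\cite{MMRZ}. Adding a correction to the experts' losses is a familiar device for adaptive regret bounds~\cite{SL}. We choose the correction so that it pays for the movement of the whole hierarchy.

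\section{Online learning with dynamics}

\subsection{Problem setup}
We use the model of~\cite{BS}. The state space $\X$, the initial state $x_1$, the policy class $\Pi$, the loss $\ell$, the dynamics $\Phi$ and the law of the i.i.d.\ noise $w_t$ are known. On round $t=1,\dots,T$:
\begin{itemize}
\item the learner chooses $\pi_t\in\Pi$ while the adversary chooses $(z_t,\zeta_t)$;
\item the learner pays $\ell(\pi_t,x_t,z_t)$ and observes $(z_t,\zeta_t)$;
\item the state moves to $x_{t+1}=\Phi(x_t,\pi_t,\zeta_t,w_t)$.
\end{itemize}
Given the adversary's moves, let $L_t(\pi_{1:t})=\E_w\,\ell(\pi_t,x_t,z_t)$. The \emph{counterfactual loss} of $\pi$ is $g_t(\pi)=L_t(\pi,\dots,\pi)$. The learner knows the function $g_t$ after round $t$. The policy regret is
\[
\Reg=\sum_{t=1}^T L_t(\pi_{1:t})-\inf_{\pi\in\Pi}\sum_{t=1}^T g_t(\pi).
\]
Throughout, $\G$ is a set of functions $\Pi\to[0,1]$ that contains the counterfactual losses of all rounds and all adversarial sequences.

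\subsection{Minimax policy regret}
Let $\val_T$ be the infimum over randomized learners of the supremum over fixed sequences $(z_t,\zeta_t)_{t\le T}$ of $\E\,\Reg$. Let $\vad_T\ge\val_T$ be the value when the adversary may react to the policies of earlier rounds. As in~\cite{BS}, neither player sees the noise. That paper states~\eqref{eq:BS} for $\vad_T$, and its mini-batching bound for oblivious adversaries. We work with $\val_T$. The next proposition collects standard facts on how the two values are related.

\begin{proposition}[Oblivious and adaptive adversaries]\label{prop:adapt}
Let $\X$ and $\Pi$ be standard Borel spaces, and let $\Phi$ and $\ell$ be measurable.
\begin{enumerate}
\item[(a)] Suppose that the learner may announce a stochastic policy, meaning a kernel $\kappa_t$ from $\X$ to $\Pi$ whose draw $\pi_t\sim\kappa_t(x_t)$ is part of the noise. Then its minimax regret to $\Pi$ against an adaptive adversary is at most $\val_T$.
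\item[(b)] If $\Pi\subset\mathbb R^n$ is bounded and convex, and $\sum_tL_t$ is always convex in $\pi_{1:T}$, then $\vad_T=\val_T$.
\item[(c)] There is an instance with two policies for which $\val_T=O(\sqrt T)$ and $\vad_T\ge(T-1)/2$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:adapt}. By (a) and (b), our upper bounds extend to adaptive adversaries in either of these settings. By (c), some such condition is needed.

\section{Upper bounds on the value of the game}

Our bound involves one property of the dynamics and one of the class.

\paragraph{Recovery cost.}
After a change of policy, the learner is in a state that the new policy might never have reached. We bound the total damage.

\begin{definition}[Recovery cost]
An instance has recovery cost at most $c$ if, for all adversarial sequences, all $s\le s'\le T$ and all $\pi_1,\dots,\pi_{s-1},\pi\in\Pi$,
\[
\sum_{t=s}^{s'}\big(L_t(\pi_1,\dots,\pi_{s-1},\pi,\dots,\pi)-g_t(\pi)\big)\le c .
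\]
\end{definition}
Unlike dynamic stability, this condition does not refer to an algorithm. For example, it holds with $c=m$ if the losses lie in $[0,1]$ and the state records the last $m$ policies.

\paragraph{Sequential complexities.}
We recall two definitions from~\cite{RST}. The sequential Rademacher complexity is
\[
\Rseq_T(\G)=\sup_{\mathbf g}\ \E_\epsilon\sup_{\pi\in\Pi}\sum_{t=1}^T\epsilon_t\,\mathbf g_t(\epsilon_{1:t-1})(\pi),
\]
where the $\epsilon_t$ are independent uniform signs and $\mathbf g_t:\{\pm1\}^{t-1}\to\G$.

\begin{definition}[Sequential fat-shattering dimension]
Label each internal node of a complete binary tree by a pair $(g,a)\in\G\times\mathbb R$, and attach the constraints $g(\pi)\le a$ and $g(\pi)\ge a+\delta$ to its two outgoing edges. A nonempty set $V\subseteq\Pi$ $\delta$-shatters the tree if the constraints along each root-to-leaf path are satisfied by some $\pi\in V$. We write $\fat_\delta(V)$ for the supremum of the depths of such trees, and $\fat_\delta=\fat_\delta(\Pi)$.
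\end{definition}
For $\{0,1\}$-valued losses and $\delta\le1$, this is the Littlestone dimension. Define
\[
J_T(c)=\int_0^1\min\Big\{T,\sqrt{cT\,\fat_\delta/\delta}\Big\}\,d\delta .
\]

\begin{theorem}[Upper bound on the value]\label{thm:main}
Consider any instance with recovery cost at most $c$, and let $C=1020$.
\begin{enumerate}
\item[(a)] If $c\ge1$, then $\val_T\le C\,J_T(c)$.
\item[(b)] If $\Pi$ is a compact metric space on which every $g\in\G$ is continuous, then for any $c>0$,
\[
\val_T\le 2\,\Rseq_T(\G)+C\,J_T(c).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Part (b) has the shape of~\eqref{eq:BS}, with $J_T(c)$ in place of both algorithm-dependent terms. Its topological assumption serves only to justify the minimax theorem. If all the dimensions are finite, then $J_T(c)\to0$ as $c\to0$, and we recover the stateless bound $2\Rseq_T$. Part (a) makes no assumption on $\Pi$. It shows that a class with finite dimensions is learnable under \emph{any} dynamics with recovery cost $o(T)$.

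The proof has three steps. At each dyadic scale, we build a random predictor that can follow any policy at a small cost in relative entropy, and that can be played by a rarely changing mixture of policies. We then combine the scales with a nested softmax, charging each combination of predictors for the disagreement between its consecutive scales. These charges pay for the learner's movement, and the comparator incurs only $O(\delta T)$ disagreement at scale $\delta$. This gives (a). For (b), we pass to the dual game and run the same learner on several simulated losses per round.

Theorem~\ref{thm:main} is not smaller than~\eqref{eq:BS} on every instance. It charges all changes of policy alike, whereas~\eqref{eq:BS} can exploit small changes being cheap. In addition, our trees may combine losses from different histories, while those of~\cite{BS} follow one history along each path. The next section shows that, among bounds in terms of $c$ and $\fat_\delta$, ours is nearly the best possible.

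\section{Lower bounds on the value of the game}

Given a class $\G$ and $c>0$, the \emph{switching instance} on $\G$ has $x_1=\bot$, $x_{t+1}=\pi_t$, adversarial moves $g\in\G$, and loss
\[
\ell(\pi,x,g)=g(\pi)+c\,\ind[x\notin\{\pi,\bot\}].
\]
Its counterfactual losses form $\G$, and its recovery cost is at most $c$. Let $\G^+$ consist of all $\psi\circ g$ with $g\in\G$ and $\psi:[0,1]\to[0,1]$ monotone and $1$-Lipschitz. Put
\[
S_T(c)=\sup_{0<\delta\le1}\min\Big\{\delta T,\sqrt{c\,\delta\,T\,\fat_\delta}\Big\}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
For every nonempty class $\G$ and every $c>0$, the class $\G^+$ has the same fat-shattering dimensions as $\G$, and the switching instance on $\G^+$ satisfies
\[
\val_T\ge\max\big\{\Rseq_T(\G^+),\ S_T(c)/8\big\}.
\]
If $\G$ is $\{0,1\}$-valued and closed under $g\mapsto1-g$, the same holds with $\G$ in place of $\G^+$.
\end{theorem}

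\paragraph{Proof sketch.}
The adversary clips the losses on a shattered tree to a range of width $\delta$. It can then hold a random sign fixed for $c/\delta$ rounds, because reacting to the sign would gain the learner less than a switch costs. Appendix~\ref{app:lower} gives the details, together with the proofs of the two results below.

\begin{proposition}[Comparison of the bounds]\label{prop:compare}
If $S_T(c)>0$, then for every $\tau$ dividing $T$,
\[
J_T(c)\le S_T(c)\log\frac{eT}{S_T(c)}
\qquad\text{and}\qquad
S_T(c)\le\frac{cT}{\tau}+2\tau\,\Rseq_{T/\tau}(\G).
\]
\end{proposition}
The first inequality shows that Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to one logarithm. The right side of the second is the mini-batching bound for $\G$ when each batch is charged $c$. So Theorem~\ref{thm:main}(a) never loses more than a logarithm to mini-batching. The logarithm disappears in the following cases, apart from $p=1$.

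\begin{corollary}[Minimax rates]\label{cor:rates}
Let $1\le c\le T$, and consider the supremum of $\val_T$ over instances with recovery cost at most $c$. Over $\{0,1\}$-valued classes of Littlestone dimension $d$, it is $\Theta(\min\{T,\sqrt{cdT}\})$. Over classes with $\fat_\delta\le\delta^{-p}$ for all $\delta$, it is
\[
\Theta_p\big(\sqrt{cT}\big)\ \text{ if } 0<p<1,
\qquad
\Theta_p\big(c^{1/(p+1)}T^{p/(p+1)}\big)\ \text{ if } p>1 .
\]
For $p=1$, it lies between constant multiples of $\sqrt{cT}$ and $\sqrt{cT}\log(eT/c)$.
\end{corollary}
We do not determine the power of the logarithm at $p=1$. For $p<2$ we have $\Rseq_T=O_p(\sqrt T)$ by the bound $\Rseq_T\lesssim\sqrt T\int_0^1\sqrt{\fat_\delta}\,d\delta$ of~\cite{BDR}. For $1<p<2$, one step of memory thus makes the problem polynomially harder, although less so than mini-batching suggests.

\section{Examples}
To apply Theorem~\ref{thm:main}, it suffices to bound $c$ and $\fat_\delta$. Appendix~\ref{app:examples} does this for the two examples below.

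\subsection{Online Markov decision processes}
Let $\X$ be countable, and let $\Pi\subseteq\{0,1\}^{\X}$ have Littlestone dimension $d\ge1$. On each round the adversary chooses both a cost $z_t:\X\times\{0,1\}\to[0,1]$ and a transition kernel $\zeta_t$. The learner pays $z_t(x_t,\pi_t(x_t))$, and $x_{t+1}\sim\zeta_t(x_t,\pi_t(x_t))$. We assume uniform mixing: under any $\pi\in\Pi$, each admissible kernel contracts total variation by a factor $e^{-1/\tau}$, where $\tau\ge1$.

\begin{corollary}\label{cor:mdp}
For this problem, $\val_T=O\big(\sqrt{d\,T\,\tau\log(2\tau)}\big)$ with a universal constant.
\end{corollary}
By Proposition~\ref{prop:adapt}(a), stochastic Markov policies attain this rate against adaptive adversaries. The bound depends neither on the number of states, as the one in~\cite{BS} does, nor on $\log|\Pi|$, as the one in~\cite{ABS} does.

\subsection{Online non-linear control}
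Let $\X$ be a metric space of diameter at most one, let policies map $\X$ to a normed space, and let $x_{t+1}=f(x_t,\pi_t(x_t),\zeta_t)$. Suppose that $f$ is $1$-Lipschitz in the control, and that each closed loop $x\mapsto f(x,\pi(x),\zeta)$ is $(1-\gamma)$-Lipschitz, where $0<\gamma\le1$. The loss takes values in $[0,1]$ and is $1$-Lipschitz in $x$ and in $\pi$, with the supremum norm on policies. Let $2^{H(\varepsilon)}$ be the largest size of a set of policies with pairwise distances at least $\varepsilon$.

\begin{corollary}\label{cor:control}
If $\Pi$ is a $1$-Lipschitz image of a subset of the unit ball of $\mathbb R^d$, then $\val_T=O\big(\sqrt{dT\gamma^{-1}\log(2/\gamma)}\big)$. If $H(\varepsilon)=O(\varepsilon^{-p})$ and $\gamma$ is fixed, then $\val_T=O(\sqrt T)$ for $p<1$ and $\val_T=O(T^{p/(p+1)})$ for $p>1$.
\end{corollary}
The corresponding example in~\cite{BS} is parametric, has no disturbances, and states the rate $\sqrt{T\log T}$.

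\appendix
\section{Proof of Proposition~\ref{prop:adapt}}\label{app:adapt}
Against a deterministic learner, an adaptive adversary is no stronger than an oblivious one. For (a) and (b), it therefore suffices to derandomize a given learner.

For (a) we use the argument of Derman and Strauch~\cite{DS}. Under the given learner, the joint law of $(x_t,\pi_t)$ is determined by the adversary's moves before round $t$. Announce the conditional law $\kappa_t$ of $\pi_t$ given $x_t$. By induction on $t$, the pair $(x_t,\pi_t)$ has the same law as before, so all expected losses are unchanged. For (b), play $\E\pi_t$ and apply Jensen's inequality.

For (c), take the switching instance with two policies, $\G=\{0,1\}^\Pi$ and $c=1$ (compare~\cite{AT}). Theorem~\ref{thm:main} gives $\val_T=O(\sqrt T)$. An adaptive adversary can play $g_1=0$ and $g_t=\ind[\,\cdot=\pi_{t-1}]$. The learner then pays $1$ on every round after the first, while the two policies together pay $T-1$. \qed

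\section{Proofs of upper bounds}\label{app:upper}
We write $\Delta(A)$ for the finitely supported distributions on $A$, and $g(\nu)=\E_{\pi\sim\nu}g(\pi)$. Fix a policy $\pi_0$. Both parts of the theorem follow from one statement.

\begin{proposition}\label{prop:slow}
Let $c\ge1$. There is a deterministic rule that maps $g_{1:t-1}$ to $\mu_t\in\Delta(\Pi)$ such that, for all $g_{1:T}\in\G^T$,
\[
\sum_{t=1}^Tg_t(\mu_t)+c\sum_{t=1}^{T-1}\TV(\mu_t,\mu_{t+1})\le\inf_{\pi\in\Pi}\sum_{t=1}^Tg_t(\pi)+1020\,J_T(c).
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}
Split the rounds into maximal runs of a single policy. The first run has no excess over the counterfactual loss, and each later run has excess at most $c$. Hence
\begin{equation}\label{eq:switch}
\Reg\le\sum_{t=1}^Tg_t(\pi_t)+c\sum_{t=1}^{T-1}\ind[\pi_t\ne\pi_{t+1}]-\inf_\pi\sum_{t=1}^Tg_t(\pi).
\end{equation}

\paragraph{Part (a).}
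Draw $\pi_1\sim\mu_1$. Given $\pi_t$, draw $\pi_{t+1}$ from a maximal coupling of $\mu_t$ and $\mu_{t+1}$. On a fixed sequence, $\pi_t\sim\mu_t$ and $\Pr(\pi_t\ne\pi_{t+1})=\TV(\mu_t,\mu_{t+1})$. The claim follows from~\eqref{eq:switch} and Proposition~\ref{prop:slow}.

\paragraph{Part (b).}
We bound the value of the game whose payoff is the right side of~\eqref{eq:switch}. By disintegration, a learner is the same as a family of Borel laws on $\Pi^T$, indexed by $g_{1:T}\in\G^T$, whose marginal on $\pi_{1:t}$ depends only on $g_{1:t-1}$. These families form a compact convex set in the product of the weak topologies. For each sequence, the expected payoff is affine and lower semicontinuous on this set, since $\{\pi\ne\pi'\}$ is open. By the minimax theorem of Fan~\cite{Fan}, we may therefore assume that $g_{1:T}$ is drawn from a known finitely supported law.

Let $p_t$ be the conditional law of $g_t$ given $g_{1:t-1}$, and let $\bar g_t$ be its mean. Fix an integer $m\ge1/c$. Before round $t$, draw independent samples $g_{t,1},\dots,g_{t,m}\sim p_t$. Feed them to a single run of the rule of Proposition~\ref{prop:slow} with horizon $mT$ and cost $mc$, and let $\mu_{t,i}$ be its output just before it receives $g_{t,i}$. Draw one uniform index $I\in[m]$ at the start of the game, and play $\pi_t\sim\mu_{t,I}$ through maximal couplings.

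Conditioning on $g_{1:t-1}$ and on the samples that precede $g_{t,i}$ gives
\[
\E\,g_t(\mu_{t,i})=\E\,\bar g_t(\mu_{t,i})=\E\,g_{t,i}(\mu_{t,i}).
\]
By the triangle inequality, $\sum_t\TV(\mu_{t,I},\mu_{t+1,I})$ is at most the total movement of the long run. Divide the guarantee for that run by $m$ and use $J_{mT}(mc)=mJ_T(c)$. The learner's expected loss, including switching costs, is then at most
\[
\E\inf_\pi\frac1m\sum_{t,i}g_{t,i}(\pi)+CJ_T(c)\le\E\inf_\pi\sum_t\bar g_t(\pi)+CJ_T(c),
\]
by Jensen's inequality conditionally on $g_{1:T}$. The expected payoff is thus at most $CJ_T(c)+\E\sup_\pi\sum_t(\bar g_t-g_t)(\pi)$. Sequential symmetrization~\cite{RST} states that the last term is at most $2\Rseq_T(\G)$ for any $\G$-valued process with conditional means $\bar g_t$. \qed

\subsection{Proof of Proposition~\ref{prop:slow}}
We need two lemmas, which are proved in the subsections that follow.

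\begin{lemma}[Lazy proper cover]\label{lem:cover}
Let $0<\delta\le1$ and $h=\sum_{j\ge1}j\,\fat_{2^{j-1}\delta}$, and suppose that $1\le h\le\delta T$. There is a predictor that maps a seed $\omega\sim P$ and $g_{1:t-1}$ to a state $V_t$. The state determines a function $s_t:\G\to[0,1]$ and a mixture $\nu_t\in\Delta(\Pi)$. For each fixed $g_{1:T}$, the trajectory $V_{1:T}$ takes finitely many values, and:
\begin{enumerate}
\item[(i)] $g(\nu_t)\le s_t(g)+9\delta$ for all $g\in\G$;
\item[(ii)] $P(V_{t+1}\ne V_t\mid V_{1:t})\le h/(2T)$;
\item[(iii)] for each $\pi\in\Pi$, some law $Q$ on seeds satisfies
\[
\KL(Q\|P)\le4h\qquad\text{and}\qquad\E_Q\sum_{t=1}^T|s_t(g_t)-g_t(\pi)|\le7\delta T .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Aggregation across scales]\label{lem:agg}
Let $c\ge1$, and let $\eta_1,\dots,\eta_n>0$ satisfy $\lambda_k:=4c(\eta_1+\dots+\eta_k)\le1$ for all $k$. Let $P=P_1\otimes\dots\otimes P_n$ be a law for $\omega=(\omega_1,\dots,\omega_n)$. Suppose that round $t$ reveals a number $y_{0,t}\in[0,1]$ and simple functions $y_{k,t}(\omega_k)\in[0,1]$ for $k\in[n]$. There are laws $q_t$, determined before round $t$, such that for every product law $Q=Q_1\otimes\dots\otimes Q_n$,
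\[
\sum_{t=1}^T\Big(\E_{q_t}y_{n,t}+c\,\TV(q_t,q_{t+1})\Big)
\le\E_Q\sum_{t=1}^T\Big(y_{n,t}+\sum_{k=1}^n\lambda_k|y_{k,t}-y_{k-1,t}|\Big)+\sum_{k=1}^n\frac{\KL(Q_k\|P_k)}{\eta_k}.
\]
The density $dq_t/dP$ depends on $\omega$ only through the values $y_{k,s}(\omega_k)$ with $s<t$.
\end{lemma}

\paragraph{Dyadic scales.}
For $k\ge0$ put $\delta_k=2^{-k}$, $d_k=\fat_{\delta_k}$ and $h_k=\sum_{i=0}^k(k-i+1)d_i$. Since $\fat_\delta=0$ for $\delta>1$, the number $h_k$ is the $h$ of Lemma~\ref{lem:cover} at scale $\delta_k$. Let
\[
a_k=\min\{\delta_kT,\sqrt{cT\delta_kd_k}\},\qquad b_k=\min\{\delta_kT,\sqrt{cT\delta_kh_k}\}.
\]
On $[\delta_{k+1},\delta_k]$ the integrand of $J_T(c)$ is at least $a_k/\delta_k$, so $\sum_ka_k\le2J_T(c)$. By subadditivity,
\[
b_k\le\sum_{i\le k}\min\Big\{\delta_kT,\sqrt{cT\delta_k(k-i+1)d_i}\Big\}\le\sum_{i\le k}\sqrt{(k-i+1)2^{-(k-i)}}\;a_i .
\]
Since $\sum_{n\ge0}\sqrt{(n+1)2^{-n}}<6$, we obtain
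\begin{equation}\label{eq:sumb}
\sum_{k\ge0}b_k\le12\,J_T(c).
\end{equation}

If all $d_k$ vanish, every $g\in\G$ is constant and $\pi_0$ has no regret. Otherwise let $k_0$ be the first index with $d_{k_0}\ge1$. Then $|g(\pi)-g(\pi_0)|\le2\delta_{k_0}$ for all $g$ and $\pi$. If $ch_{k_0}>\delta_{k_0}T$, always playing $\pi_0$ has regret at most $2\delta_{k_0}T=2b_{k_0}$, which suffices by~\eqref{eq:sumb}.

In the remaining case, let $K$ be the largest index with $ch_K\le\delta_KT$. It is finite because $h_k\ge1$ for $k\ge k_0$. Since $h_k$ is nondecreasing, for $k_0\le k\le K$ we have
\[
1\le h_k\le ch_k\le\delta_kT,\qquad b_k=\sqrt{cT\delta_kh_k},\qquad\delta_KT=2b_{K+1}.
\]

\paragraph{The rule.}
For each $k_0\le k\le K$, take an independent predictor from Lemma~\ref{lem:cover} at scale $\delta_k$, and mark its outputs with the subscript $k$. Apply Lemma~\ref{lem:agg}, with levels indexed by $k_0,\dots,K$, to
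\[
y_{k_0-1,t}=g_t(\pi_0),\qquad y_{k,t}=s_{k,t}(g_t),\qquad\eta_k=\frac1{16}\sqrt{\frac{h_k}{c\,\delta_kT}}.
\]
The hypothesis of that lemma holds: since $\eta_{k+1}\ge\sqrt2\,\eta_k$, we have $\lambda_k\le16c\eta_k=b_k/(\delta_kT)\le1$. Output $\mu_t=\E_{q_t}\nu_{K,t}$, which is finitely supported.

\paragraph{Bound on the regret.}
By (i), $g_t(\mu_t)\le\E_{q_t}y_{K,t}+9\delta_K$. The density of $q_{t+1}$ is a function of the trajectories $V_{k,1:t}$, and the levels are independent under $P$. So (ii) gives
\[
\TV(\mu_t,\mu_{t+1})\le\TV(q_t,q_{t+1})+q_{t+1}(V_{K,t+1}\ne V_{K,t})\le\TV(q_t,q_{t+1})+\frac{h_K}{2T}.
\]
Fix $\pi$, and let $Q$ be the product of the laws given by (iii). The triangle inequality through $g_t(\pi)$ yields
\[
\E_Q\sum_t|y_{k,t}-y_{k-1,t}|\le7\delta_kT+7\delta_{k-1}T=21\delta_kT .
\]
The bound $21\delta_kT$ also holds for $k=k_0$, because $|g_t(\pi)-g_t(\pi_0)|\le2\delta_{k_0}$. In Lemma~\ref{lem:agg}, level $k$ therefore contributes at most $21\lambda_k\delta_kT+4h_k/\eta_k\le85b_k$. Moreover, $\E_Q\sum_ty_{K,t}\le\sum_tg_t(\pi)+7\delta_KT$. Altogether, the left side of the proposition exceeds $\sum_tg_t(\pi)$ by at most
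\[
85\sum_{k\le K}b_k+16\,\delta_KT+\frac{ch_K}2\le85\sum_{k\le K}b_k+33\,b_{K+1}\le1020\,J_T(c),
\]
where the last step uses~\eqref{eq:sumb}. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

\paragraph{A rank for sets of policies.}
We use weighted trees, in the spirit of the scaled Littlestone trees of~\cite{AHKKV}. Consider finite binary trees in which each internal node has two children and a label $(g,a,j)$, where $j\ge1$ is an integer called its weight. The two edges carry the constraints $g(\pi)\le a$ and $g(\pi)\ge a+2^{j-1}\delta$. Say that $V\subseteq\Pi$ supports such a tree if each root-to-leaf path is satisfied by some $\pi\in V$. Let $r(V)$ be the supremum, over supported trees, of the least total weight of a path, and let $r(\emptyset)=-\infty$. The rank $r$ is monotone in $V$.

For nonempty $V$ we have $0\le r(V)\le h$. To see this, walk down a supported tree, restricting $V$ along the way. At a node of weight $j$, the two restricted sets cannot both preserve $\fat_{2^{j-1}\delta}$. Moving to one that does not preserve it lowers $\sum_ii\,\fat_{2^{i-1}\delta}(V)$ by at least $j$. This sum starts at no more than $h$ and remains nonnegative.

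Joining two trees under a new root shows that, for nonempty $V$,
\begin{equation}\label{eq:split}
\min\big\{r(V\cap\{g\le a\}),\ r(V\cap\{g\ge a+2^{j-1}\delta\})\big\}\le r(V)-j .
\end{equation}

\paragraph{Predictions and cuts.}
Fix a nonempty $V$ and $g\in\G$. The function $A(a)=r(V\cap\{g\le a\})$ is nondecreasing, and $B(a)=r(V\cap\{g\ge a\})$ is nonincreasing. Define
\[
s_V(g)=\inf\{a\in\mathbb R:A(a)\ge B(a)\}\in[0,1],
\]
and put $s_\emptyset(g)=g(\pi_0)$. For $\sigma\in\{\pm1\}$ and $j\ge1$, define the \emph{cut}
\[
V[g,\sigma,j]=\{\pi\in V:\sigma\,(g(\pi)-s_V(g))\ge2^j\delta\}.
\]
Write $s=s_V(g)$. At $a=s+2^{j-1}\delta$ we have $A(a)\ge B(a)\ge B(s+2^j\delta)$. At $a=s-2^{j-1}\delta$ we have $B(a)>A(a)\ge A(s-2^j\delta)$. In both cases~\eqref{eq:split} gives
\begin{equation}\label{eq:drop}
r(V[g,\sigma,j])\le r(V)-j .
\end{equation}

The next lemma lets us turn predictions into mixtures of policies. It is a single-scale form of the minimax theorems in~\cite{HLM,DG}, and we prove it at the end of this subsection.

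\begin{lemma}\label{lem:alt}
If $h<\infty$, then every $s:\G\to[0,1]$ satisfies at least one of the following:
\begin{enumerate}
\item[(A)] some $p\in\Delta(\G)$ has $\E_{g\sim p}[g(\pi)-s(g)]\ge4\delta$ for all $\pi\in\Pi$;
\item[(B)] some $\nu\in\Delta(\Pi)$ has $g(\nu)\le s(g)+9\delta$ for all $g\in\G$.
\end{enumerate}
\end{lemma}

\paragraph{The predictor.}
Call $V$ \emph{settled} if $s_V$ satisfies (B), and fix a witness $\nu_V$. The empty set is settled. For each unsettled $V$, fix a witness $p_V$ of (A). A \emph{random cut at $g$} replaces $V$ by $V[g,\sigma,j]$, where the pair $(\sigma,j)$ has probability $2^{-j-1}$. To \emph{settle} $V$, repeatedly draw $g\sim p_V$ and make a random cut at $g$, until the current set is settled.

Let $\rho=h/(2T)\le1/2$. Obtain $V_1$ by settling $\Pi$. After round $t$, with probability $\rho$, obtain $V_{t+1}$ by making a random cut of $V_t$ at $g_t$ and settling the result. Otherwise keep $V_{t+1}=V_t$. The outputs are $s_t=s_{V_t}$ and $\nu_t=\nu_{V_t}$. The seed is a sequence of independent uniform variables used for these draws.

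By~\eqref{eq:drop}, at most $h+1$ cuts are applied to nonempty sets, so settling terminates. Each $p_V$ has finite support, and cuts with $2^j\delta>1$ are empty, so there are finitely many trajectories. Properties (i) and (ii) hold by construction.

\paragraph{Change of measure.}
To prove (iii), fix $\pi$ and $g_{1:T}$. We modify the draws so that $\pi$ always remains in $V$. The \emph{level} of $g$ at $V$ is the largest $j\ge1$ with $|g(\pi)-s_V(g)|\ge2^j\delta$, or $0$ if there is none. At level $j$, the error is less than $2^{j+1}\delta$. For $j\ge1$, the \emph{correct cut} uses this $j$ and the sign of $g(\pi)-s_V(g)$. It retains $\pi$. By~\eqref{eq:drop}, the levels of any sequence of correct cuts sum to at most $h$.

Consider a settling step, and let $\alpha_j$ be the $p_V$-probability of level $j$. By (A),
\[
4\delta\le2\delta+\sum_{j\ge1}2^{j+1}\delta\,\alpha_j .
\]
Hence $\alpha_j\ge4^{-j}$ for some $j\ge1$. Take the least such $j$, and condition on drawing a $g$ of level $j$ together with its correct cut. This event has probability at least $2^{-3j-1}$, so the likelihood ratio of the step is at most $e^{3j}$.

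Now consider round $t$, and let $j$ be the level of $g_t$ at $V_t$. Put $\theta_t=\min\{1,2^j\rho\}$ if $j\ge1$, and $\theta_t=0$ otherwise. Make the correct cut with probability $\theta_t$, and no cut otherwise. The likelihood ratio is at most $2^{2j+1}\le e^{3j}$ if a cut is made, and at most $(1-\rho)^{-1}\le e^{2\rho}$ if not.

Let $Q$ be $P$ reweighted by the product of all these ratios. Then $dQ/dP\le e^{3h+2\rho T}=e^{4h}$, which bounds the relative entropy. The expected number of cuts made at the losses $g_t$ is $\E_Q\sum_t\theta_t$, and this is at most $h$. Considering the cases $\theta_t=0$, $0<\theta_t<1$ and $\theta_t=1$ in turn gives
\[
|s_t(g_t)-g_t(\pi)|\le2\delta+\theta_t\,(2\delta/\rho+1).
\]
The expected total error is therefore at most $2\delta T+4\delta T+h\le7\delta T$. \qed

\paragraph{Proof of Lemma~\ref{lem:alt}.}
Let $M(\nu,p)=\E_{g\sim p}[g(\nu)-s(g)]$, and suppose that both alternatives fail. Given finitely many mixtures $\nu_i$, the open sets $\{\nu:g(\nu)-s(g)>9\delta\}$ cover their compact convex hull. Passing to a finite subcover and applying von Neumann's theorem gives $p\in\Delta(\G)$ with $M(\nu_i,p)\ge9\delta$ for all $i$. In the same way, for finitely many $p_l$ there is $\nu\in\Delta(\Pi)$ with $M(\nu,p_l)\le4\delta$ for all $l$. Alternating these choices produces $\nu_1,p_1,\nu_2,p_2,\dots$ with
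\[
M(\nu_i,p_l)\ge9\delta\ \text{ for } i\le l,\qquad M(\nu_i,p_l)\le4\delta\ \text{ for } i>l .
\]
Binary search among $\nu_1,\dots,\nu_{2^n}$ gives a $\Delta(\G)$-valued tree $\mathbf p$ of depth $n$ on which every path $\epsilon$ has a mixture $\nu$ with
\[
\epsilon_t\big(M(\nu,\mathbf p_t(\epsilon_{1:t-1}))-13\delta/2\big)\ge5\delta/2\qquad\text{for all }t\le n.
\]
Sum over $t$, take the supremum over $\nu$, and average over $\epsilon$. The terms that involve $s$ or $13\delta/2$ have mean zero, and the supremum over mixtures equals the supremum over policies. By Jensen's inequality, replacing each label $p$ by an independent draw from $p$ cannot decrease the expected supremum. Thus $\Rseq_n(\G)\ge5\delta n/2$ for all $n$.

On the other hand, fix a $\G$-valued tree, a path and a policy $\pi$. Start from $V=\Pi$ and predict $s_V(g_t)$ along the path. Whenever the error is at least $2\delta$, pass to the cut $V[g_t,\sigma,1]$ that contains $\pi$. By~\eqref{eq:drop}, this happens at most $h$ times. The predictions therefore agree with one of at most $(2n+1)^h$ predictable $[0,1]$-valued processes, indexed by the times and signs of the cuts. The maximal inequality for sub-Gaussian variables gives
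\[
\Rseq_n(\G)\le2\delta n+h+\sqrt{2nh\log(2n+1)},
\]
which is a contradiction for large $n$. \qed

\subsection{Proof of Lemma~\ref{lem:agg}}
For a bounded function $U(\omega)$, define
\[
F_n=U,\qquad F_{k-1}(\omega_{1:k-1})=-\frac1{\eta_k}\log\int e^{-\eta_kF_k(\omega_{1:k})}\,dP_k(\omega_k),
\]
and denote the number $F_0$ by $F[U]$. Let $q[U]$ be the law with density $\prod_ke^{-\eta_k(F_k-F_{k-1})}$ with respect to $P$. The $k$th factor is the conditional density of $\omega_k$ given $\omega_{1:k-1}$. The variational formula for relative entropy, applied at each level, gives
\begin{equation}\label{eq:var}
F[U]\le\E_QU+\sum_k\KL(Q_k\|P_k)/\eta_k .
\end{equation}
Put $D_{k,t}=y_{k,t}-y_{k-1,t}$, and define
\[
u_t=y_{n,t}+\sum_k\lambda_k|D_{k,t}|,\qquad U_t=\sum_{s\le t}u_s,\qquad q_t=q[U_{t-1}].
\]
The density of $q_t$ has the stated dependence on $\omega$. All the integrals below are finite sums.

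Fix $t$. For $\theta\in[0,1]$ let $q^\theta=q[U_{t-1}+\theta u_t]$, with expectation $\E^\theta$. Downward induction on $k$ shows that $\partial_\theta F_k=\E^\theta[u_t\mid\omega_{1:k}]$. Write $u_t=y_{0,t}+\sum_jv_j$, where $v_j=D_{j,t}+\lambda_j|D_{j,t}|$. The term $v_j$ depends only on $\omega_{1:j}$, so
\[
\partial_\theta\log\frac{dq^\theta}{dP}=-\sum_k\eta_k\sum_{j\ge k}\Big(\E^\theta[v_j\mid\omega_{1:k}]-\E^\theta[v_j\mid\omega_{1:k-1}]\Big).
\]
Since $\lambda_j\le1$, we have $|v_j|\le2|D_{j,t}|$, and therefore
\[
\int\Big|\partial_\theta\frac{dq^\theta}{dP}\Big|\,dP\le4\sum_k\eta_k\sum_{j\ge k}\E^\theta|D_{j,t}|=\frac1c\sum_j\lambda_j\E^\theta|D_{j,t}| .
\]
Let $\Lambda=\int_0^1\sum_j\lambda_j\E^\theta|D_{j,t}|\,d\theta$. The last display gives $\TV(q_t,q^\theta)\le\Lambda/(2c)$ for all $\theta\in[0,1]$. Using $y_{n,t}\in[0,1]$ and $c\ge1$, we conclude that
\[
\E_{q_t}y_{n,t}+c\,\TV(q_t,q_{t+1})\le\int_0^1\E^\theta y_{n,t}\,d\theta+\frac{1+c}{2c}\Lambda\le\int_0^1\E^\theta u_t\,d\theta=F[U_t]-F[U_{t-1}].
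\]
Sum over $t$, note that $F[0]=0$, and apply~\eqref{eq:var} to $U_T$. \qed

\section{Proofs of lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The dimensions agree.}
We have $\G\subseteq\G^+$. Conversely, consider a node $(\psi\circ g,a)$ of a $\delta$-shattered tree. The sets $\{\psi\le a\}$ and $\{\psi\ge a+\delta\}$ are nonempty intervals at distance at least $\delta$. So the node can be relabeled with $g$ and a suitable threshold, after swapping its children if $\psi$ is nonincreasing.

\paragraph{The Rademacher term.}
Fix a tree over $\G^+$ and draw a random path $\epsilon$ before the game. If $g$ is the $t$th label on the path, play $\frac12-\epsilon_t(g-\frac12)\in\G^+$ on round $t$. Every learner has expected loss at least $T/2$. The expected loss of the best policy is $T/2$ minus the Rademacher average of the tree. Hence $\val_T\ge\Rseq_T(\G^+)$.

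\paragraph{Specifying the adversary.}
For the second term, fix $\delta$ with $\fat_\delta\ge1$ and set
\[
B=\min\{T,\lfloor c/\delta\rfloor+1\},\quad N=\lfloor T/B\rfloor,\quad d=\min\{\fat_\delta,N\},\quad n=\lfloor N/d\rfloor .
\]
The adversary walks down a $\delta$-shattered tree of depth $d$, spending $n$ blocks of $B$ rounds at each node. At a node $(g,a)$, let $\tilde g=\min\{\delta,\max\{0,g-a\}\}$. For each block, it draws a fresh sign $\epsilon$ and plays
\[
\delta/2-\epsilon\,(\tilde g-\delta/2)\in\G^+
\]
throughout the block. After the $n$ blocks, it follows the edge $g\ge a+\delta$ if their signs have a positive sum, and the edge $g\le a$ otherwise. Any remaining rounds are filled with further blocks of this form, of length at most $B$, using the root. The whole sequence can be drawn in advance.

\paragraph{Lower bound on the value.}
Changing policy within a block saves at most $(B-1)\delta\le c$ and costs at least $c$. In each block, the learner thus pays at least what it would pay by keeping the policy it chose for the block's first round. That policy is independent of the block's sign. So the learner's expected total loss is at least $\delta T/2$.

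Take a policy that satisfies the realized path, chosen as a function of that path. At each node it has $\tilde g=\delta$ if the signs have a positive sum, and $\tilde g=0$ otherwise. Its mean loss on each remaining round is $\delta/2$. Khintchine's inequality $\E|\epsilon_1+\dots+\epsilon_n|\ge\sqrt{n/2}$ and the bound $n\ge N/(2d)$ give
\[
\val_T\ge d\cdot\frac{B\delta}2\sqrt{\frac n2}\ge\frac{B\delta}4\sqrt{Nd}.
\]
Note that $BN\ge T/2$. If $d=N$, the right side is at least $\delta T/8$. Otherwise $d=\fat_\delta$ and $N\ge2$, so $B\ge c/\delta$, and the right side is at least $\sqrt{c\delta T\,\fat_\delta}/8$.

For a $\{0,1\}$-valued class, the supremum in $S_T(c)$ is attained at $\delta=1$. Both constructions then use only the losses $g$ and $1-g$. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}
The integrand of $J_T(c)$ is at most $\min\{T,S_T(c)/\delta\}$, and integrating gives the first inequality. For the second, let $n=T/\tau$. A shattered tree shows that $\Rseq_n(\G)\ge\frac\delta2\min\{n,\fat_\delta\}$. If $\fat_\delta\ge n$, then $2\tau\Rseq_n(\G)\ge\delta T$. Otherwise the mini-batching bound is at least $cT/\tau+\tau\delta\,\fat_\delta\ge2\sqrt{c\delta T\,\fat_\delta}$. \qed

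\subsection{Proof of Corollary~\ref{cor:rates}}
At Littlestone dimension $d$ we have $J_T(c)\le\min\{T,2\sqrt{cdT}\}$ and $S_T(c)=\min\{T,\sqrt{cdT}\}$. For the lower bound, apply Theorem~\ref{thm:lower} to the coordinate functions on $\{0,1\}^d$ and their complements.

If $\fat_\delta\le\delta^{-p}$, put $\alpha=(c/T)^{1/(p+1)}$. Then
\[
J_T(c)\le\alpha T+\sqrt{cT}\int_\alpha^1\delta^{-(p+1)/2}\,d\delta,
\]
which gives the three upper bounds. For the lower bounds, take $\Pi=\{0,1\}^{\mathbb N}$ and the losses $\pi\mapsto i^{-1/p}\pi(i)$ for $i\ge1$. This class has $\fat_\delta=\lfloor\delta^{-p}\rfloor$. Apply Theorem~\ref{thm:lower}, evaluating the supremum in $S_T(c)$ at $\delta=1$ if $p\le1$ and at $\delta=\alpha$ if $p>1$. \qed

\section{Details of examples}\label{app:examples}

\subsection{Online Markov decision processes}

\paragraph{Bound on the recovery cost.}
If $\pi$ is played from round $s$ onward, the actual and counterfactual laws of $x_t$ are within $e^{-(t-s)/\tau}$ in total variation. Summing over $t$, we may take $c=2\tau$.

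\paragraph{Bound on the dimension.}
We simulate all policies on shared noise, as in~\cite{KMN}. Consider a $\delta$-shattered tree of depth $n\ge d$, and fix a witness policy for each path. Put $m=\lceil\tau\log(8/\delta)\rceil$ and $N=\lceil64/\delta^2\rceil$.

At a node $(g,a)$, the function $g$ is the expected cost of some round $t$. Restarting the chain from $x_1$ on round $\max\{1,t-m\}$ changes it by at most $\delta/8$. Draw the noise for $N$ such restarted trajectories. Test a policy by comparing its average final cost on them with $a+\delta/2$. Given the noise, this test evaluates the policy on at most $N(m+1)$ adaptively chosen states. For a witness whose path contains the node, Chebyshev's inequality shows that the test picks the wrong edge with probability at most $4/(N\delta^2)\le1/16$.

By Markov's inequality and averaging, we can fix the noise so that at least $2^{n-1}$ witnesses meet at most $n/8$ wrong tests along their paths. There are at most $2^{0.55n}$ possible sets of depths for these errors. Given that set, the path is recovered from at most $M=nN(m+1)$ adaptive evaluations of its witness. By the Sauer--Shelah lemma for trees~\cite{BPS,RST}, a class of Littlestone dimension $d$ produces at most $\sum_{i\le d}\binom Mi\le(eM/d)^d$ answer sequences to $M$ adaptive queries. Hence
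\[
2^{n-1}\le2^{0.55n}\big(enN(m+1)/d\big)^d,
\]
which forces $n=O(d\log(2\tau/\delta))$.

\paragraph{Bound on the value.}
Since $\int_0^1\sqrt{\log(2\tau/\delta)/\delta}\,d\delta=O(\sqrt{\log(2\tau)})$, Theorem~\ref{thm:main}(a) gives Corollary~\ref{cor:mdp}. \qed

\subsection{Online non-linear control}
Under a common policy, two trajectories are within $(1-\gamma)^i$ of each other after $i$ steps, so we may take $c=1/\gamma$. The distance $e_t$ between the counterfactual states of $\pi$ and $\pi'$ satisfies $e_1=0$ and $e_{t+1}\le(1-\gamma)e_t+\|\pi-\pi'\|_\infty$. Therefore
\[
|g_t(\pi)-g_t(\pi')|\le(2/\gamma)\,\|\pi-\pi'\|_\infty .
\]
The witnesses of distinct paths in a $\delta$-shattered tree are thus at distance at least $\gamma\delta/2$, and so $\fat_\delta\le H(\gamma\delta/2)$. In the parametric case, a volume argument gives $H(\varepsilon)\le d\log_2(1+2/\varepsilon)$. Substituting these bounds into Theorem~\ref{thm:main}(a), as in the proof of Corollary~\ref{cor:rates}, gives Corollary~\ref{cor:control}. \qed

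\end{document}
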